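# Exact limits on the control of unknown lossless systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a dual control problem for lossless systems exactly. The plant is one of $m$ distinct, strictly proper lossless systems driven by white process and sensor noise of unit intensity, and the controller is not told which. Regret is the excess quadratic cost over the optimum for a known plant. We show that total regrets $r_1,\dots,r_m$ can be guaranteed if and only if $\sum_k e^{-r_k/2}\le 1$. The optimal Bayesian regret is twice the entropy of the prior, whatever the plants are, and the classical multiple model adaptive controller is the unique optimal control law. For regular parametric families we find the minimax regret up to $o(1)$. We also give one controller whose regret is at most $Nn\ln T+O(1)$ on every strictly proper lossless plant with $n$ ports, where the order $N$ is unknown. The coefficient $Nn$ is optimal at almost every plant. The results are applied to swing equation models with unknown inertias and topology.

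***Keywords*** **- Dual control, Optimal control, Power systems**

## I. Introduction

Lossless models describe networks that store and transport energy, and their optimal control problems often have simple answers. Lindberg and Pates [1] showed that the best squared $H_2$ norm for a lossless plant $G(s)=C(sI-A)^{-1}B$ is $2\operatorname{tr}(CB)$. In a power system this number depends only on the inertias. However, the controller that attains it,
$$K(s)=-C(sI-A+2BC)^{-1}B,$$
contains a copy of the entire network. This leaves open whether the limit can be reached without a model, and at what price.

We therefore study the problem of [1] with the plant unknown.

**Problem 1.** Let
$$dx=Ax\,dt+B(u\,dt+dw_u),\qquad dY=Cx\,dt+dw_y,\qquad Y(0)=0,\tag{1}$$
where $A=-A^{\mathsf T}\in\mathbb R^{N\times N}$, $B=C^{\mathsf T}\in\mathbb R^{N\times n}$, and $(A,B)$ is controllable. The initial state $x(0)\sim\mathcal N(0,I)$ and the standard Brownian motions $w_u,w_y$ are independent. For a causal controller $u(t)=\mu(t,Y)$, define the cost and the regret by
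$$J_T(\mu,G)=\mathbb E\Big[\int_0^T\big(|Cx|^2+|u|^2\big)dt+|x(T)|^2\Big],\qquad R_T(\mu,G)=J_T(\mu,G)-\inf_{\mu'}J_T(\mu',G),$$
and the total regret by $R_\infty=\lim_{T\to\infty}R_T$. Given a set of plants with $n$ ports, find the regrets that a single controller can achieve on all of them.

Every strictly proper lossless system takes the form (1) in coordinates where its stored energy is $|x|^2/2$. Below, *plant* means a system of this form. The initial covariance is chosen to make the Kalman filter time invariant. The terminal cost does not affect $R_\infty$ (Remark 2).

This is a dual control problem in the sense of Feldbaum [2], [3], since the input both regulates the plant and determines how quickly it is identified. Our main result, Theorem 1, solves it for every finite set of plants. The achievable total regrets are described by Kraft's inequality from source coding. In particular, the minimax total regret over $m$ plants is exactly $2\ln m$, regardless of their orders, their natural frequencies, or how hard they are to tell apart. Theorems 2 and 3 treat continuous families and the class of all plants. Section III applies the results to power systems.

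Few stochastic dual control problems have explicit solutions, and the classical examples are scalar or have finitely many states [4], [5]. See [6] for recent work on worst-case formulations. The controller that we prove optimal was introduced as a suboptimal approximation [7], [8]. We know of no earlier proof of its exact optimality on a class of multivariable output feedback problems with a dual effect. For general adaptive LQG control, regret of order $\sqrt T$ can be unavoidable [9], polylogarithmic regret is possible for stable plants under an excitation condition [10], and growth rates on fixed parameter sets are studied in [11]. Sharp coefficients of $\ln T$ are known for minimum variance regulators [12], [13].

The closest ideas are those of Raginsky [14] and of No and Weissman [15]. The former bounds minimum variance regret from below by writing it as a relative entropy. The latter, building on Duncan [16], identify filtering regret with coding redundancy. Our treatment of continuous families adapts the arguments of Rissanen [17] and of Clarke and Barron [18]. Two facts allow these ideas to solve Problem 1. First, losslessness makes control regret exactly equal to a prediction error. Second, probing cannot change the information eventually gathered by a controller with small regret.

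## II. Fundamental limitations

A *controller* is a progressively measurable functional $u(t)=\mu(t,Y)$ that is locally square integrable for almost every path under Wiener measure. It may be nonlinear, time varying and infinite dimensional. Closed loops are understood in the weak sense, with $J_T=\infty$ if there is no solution on $[0,T]$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_T$ for the norm in $L^2[0,T]$. A transfer function and its impulse response share a symbol. For a progressively measurable, locally square integrable $f$, put
$$L_t[f]=\exp\Big(\int_0^t f^{\mathsf T}dY-\frac12\int_0^t|f|^2ds\Big).$$
This is a positive local martingale under Wiener measure, so $L_T[f]$ is the density of a measure of mass at most one.

### A. Finitely many plants

Associate with each plant $G$ the filter
$$d\hat x=(A\hat x+Bu)\,dt+B(dY-\hat y_G\,dt),\qquad \hat y_G=B^{\mathsf T}\hat x,\qquad \hat x(0)=0.\tag{2}$$
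Given plants $G_1,\dots,G_m$ with filter outputs $\hat y_k$ and prior probabilities $q_k$, define
$$p_k(t)=\frac{q_kL_t[\hat y_k]}{\sum_l q_lL_t[\hat y_l]},\qquad \bar y=\sum_k p_k\hat y_k.$$
The *multiple model adaptive controller* $\mu_q$ is $u=-\bar y$. It averages the optimal inputs for the individual plants according to their posterior probabilities.

**Theorem 1.** *Let $G_1,\dots,G_m$ be plants with $n$ ports and distinct transfer functions, of any orders.*

*(i) Given $r_1,\dots,r_m\in[0,\infty]$, there is a controller with $R_\infty(\mu,G_k)\le r_k$ for all $k$ if and only if*
$$\sum_{k=1}^m e^{-r_k/2}\le 1.\tag{3}$$

*(ii) Let $q$ be a positive probability vector. Then $R_\infty(\mu_q,G_k)=2\ln(1/q_k)$ for every $k$. Every controller with finite total regrets satisfies*
$$\sum_k q_kR_\infty(\mu,G_k)=2\sum_k q_k\ln\frac1{q_k}+\mathbb E_q\int_0^\infty|u+\bar y|^2dt,\tag{4}$$
*where $\mathbb E_q$ also averages over the prior. Hence $\mu_q$ is, up to null sets, the unique Bayes optimal controller.*

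*(iii)* $\displaystyle \min_\mu\max_k R_\infty(\mu,G_k)=\lim_{T\to\infty}\inf_\mu\max_k R_T(\mu,G_k)=2\ln m.$

**Remark 1.** The problem does have a dual effect. The differences $\hat y_k-\hat y_l$ depend on $u$, so large inputs can identify the plant as quickly as desired. Equation (4) shows that this never reduces the expected total regret, which increases by exactly the energy of the probing signal $u+\bar y$. Randomisation does not help either, because (3) defines a convex set.

*Proof.* The first two steps are given in a form that also serves the later theorems.

*Regret as a relative entropy:* The filter Riccati equation for (1) is
$$\dot\Sigma=A\Sigma+\Sigma A^{\mathsf T}+BB^{\mathsf T}-\Sigma BB^{\mathsf T}\Sigma,\qquad\Sigma(0)=I,$$
and its solution is $\Sigma\equiv I$. We use three standard facts from linear filtering, which hold for any controller whose closed loop exists [19, Chs. 7 and 12], [20]:

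- Given the measurements up to time $t$, the state $x(t)$ has law $\mathcal N(\hat x(t),I)$.
- The innovation $\nu=Y-\int\hat y_G\,dt$ is a standard Brownian motion in the filtration of $Y$.
- The law $\mathbb P_G$ of $Y$ on $[0,T]$ has density $L_T[\hat y_G]$ with respect to Wiener measure.

Set $F=A-BB^{\mathsf T}$. Then $\|e^{Ft}\|\le1$, and $F$ is Hurwitz by controllability. Define
$$h_G(s)=B^{\mathsf T}(sI-F)^{-1}B=G(I+G)^{-1},\qquad dV=dY+u\,dt,\qquad \varepsilon_G=u+\hat y_G.$$
The signal $V$ does not depend on the model, and (2) gives
$$\hat y_G=h_G*dV,\qquad dV=d\nu+\varepsilon_G\,dt.\tag{5}$$

Since $A$ is skew-symmetric, Itô's formula for $|x|^2$ gives, whenever $J_T<\infty$,
$$J_T=N+T\operatorname{tr}(CB)+\mathbb E_G\|u+Cx\|_T^2=N+2T\operatorname{tr}(CB)+\mathbb E_G\|\varepsilon_G\|_T^2.$$
Conversely, if $\mathbb E_G\|\varepsilon_G\|_T^2<\infty$, then $\hat x$, $u$ and $x$ are square integrable by (2) and (5), so $J_T<\infty$. The minimum is attained by $u=-\hat y_G$, which is the controller of [1]. Thus $R_T=\mathbb E_G\|\varepsilon_G\|_T^2$, which is nondecreasing in $T$.

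Substituting $dY=\hat y_G\,dt+d\nu$ shows that, for any $f$,
$$\ln\frac{L_T[\hat y_G]}{L_T[f]}=\int_0^T(\hat y_G-f)^{\mathsf T}d\nu+\frac12\|\hat y_G-f\|_T^2.\tag{6}$$
Taking $f=-u$, we find that whenever the regret is finite,
$$R_T(\mu,G)=\mathbb E_G\|\varepsilon_G\|_T^2=2\,\mathbb E_G\ln\frac{L_T[\hat y_G]}{L_T[-u]}.\tag{7}$$
The density $L_T[-u]$ depends on the controller but not on the plant.

*The mixture controller:* Let $q$ be a probability measure on a measurable family of plants $G_\theta$, each with a starting time $t_\theta\in\{0,1,2,\dots\}$. Assume that $\|A_\theta\|$ and $\|B_\theta\|$ are bounded on $\{t_\theta\le T\}$ for each $T$. Put $f_\theta(t)=\mathbf 1_{t\ge t_\theta}\hat y_\theta(t)$, and consider
$$u(t)=-\frac{\int f_\theta(t)L_t[f_\theta]\,dq}{\int L_t[f_\theta]\,dq}.\tag{8}$$
For a finite family with all $t_\theta=0$, this is $\mu_q$.

The right side depends on past inputs, so we check that (8) defines a controller. Dropping the index $\theta$, write $\hat x=BY+\eta$, where $\dot\eta=F(\eta+BY)+Bu$. For $t\ge t_\theta$,
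$$\int_{t_\theta}^t\hat y^{\mathsf T}dY=\Big[\tfrac12|BY|^2-\tfrac s2|B|^2+\eta^{\mathsf T}BY\Big]_{s=t_\theta}^{s=t}-\int_{t_\theta}^t\dot\eta^{\mathsf T}BY\,ds.$$
Hence the right side $\Phi(u)$ of (8) is defined for each continuous path $Y$. On $[0,T]$ it satisfies
$$|\Phi(u)(t)|\le c\Big(\sup_{s\le t}|Y(s)|+\int_0^t|u|\,ds\Big),\qquad |\Phi(u)(t)-\Phi(u')(t)|\le c'\int_0^t|u-u'|\,ds.$$
The first bound holds because $-\Phi(u)$ is an average of the $f_\theta$. In the second, $c'$ also depends on bounds for $Y$, $u$ and $u'$.

Picard iteration and Gronwall's inequality give a unique causal solution, with $|u(t)|\le c''\sup_{s\le t}|Y(s)|$. The closed loop with any plant then has a drift of linear growth. It therefore has a weak solution with finite second moments [21, Sec. 5.3], and $R_T<\infty$ for every finite $T$.

Let $\bar L_t=\int L_t[f_\theta]\,dq$. The stochastic Fubini theorem, applied after stopping when $|Y|$ is large, gives $d\bar L=-\bar L\,u^{\mathsf T}dY$. Therefore
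$$L_T[-u]=\int L_T[f_\theta]\,dq.\tag{9}$$
Restrict this integral to a set $S$ with $q(S)>0$ and apply Jensen's inequality. By (6) and (7), every plant $G$ satisfies
$$R_T(\mu,G)\le2\ln\frac1{q(S)}+\sup_{\theta\in S}\mathbb E_G\|\hat y_G-f_\theta\|_T^2.\tag{10}$$

*Sufficiency of (3):* Choose a probability vector with $q_k\ge e^{-r_k/2}$. For each finite $r_k$, (10) with $S=\{k\}$ gives $R_\infty(\mu_q,G_k)\le2\ln(1/q_k)\le r_k$.

*Necessity of (3):* Discard the plants with $r_k=\infty$. Suppose that, along a sequence $T\to\infty$, there are controllers $\mu_T$ with $R_T(\mu_T,G_k)\le r_k$ for all $k$. Each $\varepsilon_k=u+\hat y_k$ is a function of the measurements. The events
$$E_k=\{\|\varepsilon_k\|_T<\|\varepsilon_l\|_T\text{ for all }l\ne k\}$$
are therefore disjoint subsets of path space. Under $\mathbb P_k$, (5) gives
$$\|\varepsilon_l\|_T\ge\|(h_l-h_k)*d\nu\|_T-\big(1+\|h_l-h_k\|_{H_\infty}\big)\|\varepsilon_k\|_T.\tag{11}$$
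The law of the first term does not depend on the controller. Divided by $\sqrt T$, it converges in probability to $\|h_l-h_k\|_{H_2}$, which is positive because $G_l\ne G_k$. The second term has bounded second moment. Hence $a_k:=\mathbb P_k(E_k)\to1$.

Let $Q$ be the measure with density $L_T[-u]$. Apply the log-sum inequality to (7) on $E_k$ and its complement. Since $Q(E_k^c)\le1$,
$$\frac{r_k}2\ge a_k\ln a_k+(1-a_k)\ln(1-a_k)-a_k\ln Q(E_k).$$
Thus $\liminf Q(E_k)\ge e^{-r_k/2}$. As $\sum_kQ(E_k)\le1$, (3) follows. This proves (i). It also proves (iii), because the controller was allowed to depend on $T$.

*The Bayesian problem:* The bounds $R_\infty(\mu_q,G_k)\le2\ln(1/q_k)$ must all be equalities, since otherwise (3) would fail.

Now take any controller with finite total regrets. The $p_k$ are the posterior probabilities, so expanding the square about $\bar y$ gives
$$\sum_kq_kR_T(\mu,G_k)=\mathbb E_q\|u+\bar y\|_T^2+\sum_kq_kd_k(T),\qquad d_k(T)=\mathbb E_k\|\hat y_k-\bar y\|_T^2.$$
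As in (9), $L_T[\bar y]=\sum_kq_kL_T[\hat y_k]$. By (6),
$$d_k(T)=2\,\mathbb E_k\ln\frac{L_T[\hat y_k]}{L_T[\bar y]}\le2\ln\frac1{q_k}.$$
Repeat the necessity argument with the same events $E_k$, but with $L_T[\bar y]$ as the density of $Q$. This gives $\sum_ke^{-d_k(\infty)/2}\le1$. Hence $d_k(\infty)=2\ln(1/q_k)$, which proves (4). A controller is therefore optimal exactly when it satisfies (8) almost everywhere, and that equation has a unique solution. ∎

**Remark 2.** Suppose the terminal cost is omitted, and regret is measured against the controller of [1]. Write $\hat x=\zeta+\xi$, where $\zeta$ and $\xi$ are the responses to $\nu$ and $\varepsilon_G$ in (5). The regret becomes
$$R_T-\mathbb E|\xi(T)|^2-2\,\mathbb E\,\zeta(T)^{\mathsf T}\xi(T).$$
Here $\mathbb E|\zeta(T)|^2\le N/2$. Also $\mathbb E|\xi(T)|^2\le R_T/2$, because $\frac d{dt}|\xi|^2\le\frac12|\varepsilon_G|^2$. So the expression diverges if $R_\infty=\infty$. If $R_\infty<\infty$, then $\mathbb E|\xi(T)|^2\to0$ because $F$ is Hurwitz. In both cases the limit is $R_\infty$.

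The same proof allows unknown disturbance statistics. It also allows losses, provided that the cost includes them.

**Corollary 1.** *Consider $m$ models of the form*
$$dx=(Ax+Bu)\,dt+W^{1/2}dw,\qquad dY=B^{\mathsf T}x\,dt+dw_y,$$
*with $A+A^{\mathsf T}\preceq0$ and $A-BB^{\mathsf T}$ Hurwitz. Assume that each algebraic filter Riccati equation has a stabilising solution $\Sigma\succeq0$, and that $x(0)\sim\mathcal N(0,\Sigma)$. Add $-x^{\mathsf T}(A+A^{\mathsf T})x$ to the running cost. If the optimal controllers $K_1(s),\dots,K_m(s)$ are distinct, then Theorem 1 holds with the Kalman gain $\Sigma B$ in (2).*

*Proof.* The added cost cancels the new term in Itô's formula, so (7) is unchanged. The mixture controller is constructed as before, using $\hat x=\Sigma BY+\eta$ and the symmetry of $B^{\mathsf T}\Sigma B$.

It remains to replace (11). Under $\mathbb P_k$,
$$d\hat x_k=(A_k-B_kB_k^{\mathsf T})\hat x_k\,dt+B_k\varepsilon_k\,dt+\Sigma_kB_k\,d\nu.$$
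The $l$th filter is stable and is driven by $u=\varepsilon_k-\hat y_k$ and $dY=\hat y_k\,dt+d\nu$. Hence $\varepsilon_l=\phi*d\nu+\Psi\varepsilon_k$, with $\phi$ and $\Psi$ stable and $\phi$ strictly proper. Setting $\varepsilon_k=0$ shows that
$$\phi=(I+H_l)(K_k-K_l)(I+K_k)^{-1},$$
where $H_l$ is the strictly proper transfer function from $u$ to $\hat y_l$. Thus $\phi\ne0$, which is all that the necessity argument requires. ∎

### B. Continuous families of plants

By (3), a controller can have finite total regret on at most countably many plants. For a continuous family the question is therefore how the regret grows.

Let $\Theta\subset\mathbb R^d$ be compact, with nonempty interior and a boundary of measure zero. Call a family of plants $(G_\theta)_{\theta\in\Theta}$ *regular* if the following hold on a neighbourhood of $\Theta$:

- the map $\theta\mapsto(A_\theta,B_\theta)$ is smooth;
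- the map $\theta\mapsto G_\theta$ is injective;
- the matrix $\mathcal I(\theta)$ with entries $\langle\partial_ah_\theta,\partial_bh_\theta\rangle_{H_2}$ is positive definite.

**Theorem 2.** *For a regular family, as $T\to\infty$,*
$$\inf_\mu\sup_{\theta\in\Theta}R_T(\mu,G_\theta)=d\ln\frac T{2\pi e}+2\ln\int_\Theta\sqrt{\det\mathcal I(\theta)}\,d\theta+o(1).$$

**Remark 3.** The right side is twice the redundancy formula of [18], which concerns independent samples. Here the expansion must hold uniformly over feedback laws, because the controller influences its own data.

*Proof.* Let $q$ be a positive continuous probability density on $\Theta$, and put
$$\bar L=\int_\Theta L_T[\hat y_{\theta'}]q(\theta')\,d\theta',\qquad D_T(\mu,\theta)=2\,\mathbb E_\theta\ln\frac{L_T[\hat y_\theta]}{\bar L}.$$
We first show that, uniformly over all $(\mu,\theta)$ with $R_T(\mu,G_\theta)\le\sqrt T$ and $T\ge1$,
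$$D_T\ge d\ln T-c.\tag{12}$$
If in addition $\theta$ stays in a compact subset of the interior, we show that, again uniformly,
$$D_T=d\ln\frac T{2\pi e}+\ln\frac{\det\mathcal I(\theta)}{q(\theta)^2}+o(1).\tag{13}$$
Constants do not depend on $\mu$, $\theta$ or $T$.

*Uniform estimates:* Let $\psi_i$ enumerate the $n\times n$ matrices with one entry equal to a Laguerre function $\sqrt2(s-1)^{l_i}/(s+1)^{l_i+1}$ and all other entries zero. They form an orthonormal basis of $H_2$, with
$$\|\psi_i\|_{H_\infty}=\sqrt2,\qquad\int_0^\infty t|\psi_i(t)|^2dt=l_i+\tfrac12.$$
The coefficients of $h_\theta$ of order $l$ are the entries of
$$\sqrt2(-1)^lB^{\mathsf T}\big[(I-F)^{-1}(I+F)\big]^l(I-F)^{-1}B.$$
By compactness, these coefficients and their first two derivatives in $\theta$ are $O(\lambda^l)$ near $\Theta$, for some $\lambda\in(0,1)$. Put $\lambda_i=\lambda^{l_i}$. For $\phi=\sum_i\phi_i\psi_i$, write $|\phi|_*=\sup_i|\phi_i|/\lambda_i$.

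Let $g_i=\psi_i*dV$, and define
$$\Delta=\sum_{i,j}\lambda_i\lambda_j\Big|\frac1T\int_0^Tg_i^{\mathsf T}g_j\,dt-\delta_{ij}\Big|,\qquad \Xi=\frac1{\sqrt T}\sum_i\lambda_i\Big|\int_0^Tg_i^{\mathsf T}d\nu\Big|.$$
By (5), $g_i=g_i^0+\psi_i*\varepsilon_\theta$, where $g_i^0=\psi_i*d\nu$. These parts satisfy $\mathbb E\|g_i^0\|_T^2\le T$ and $\mathbb E\|\psi_i*\varepsilon_\theta\|_T^2\le2\sqrt T$.

The Gaussian quadratic form $T^{-1}\int_0^T(g_i^0)^{\mathsf T}g_j^0\,dt$ has mean within $(l_i+l_j+1)/(2T)$ of $\delta_{ij}$. Its standard deviation is at most $2/\sqrt T$, because convolution with $\psi_i$ on $[0,T]$ has operator norm at most $\sqrt2$ and Hilbert–Schmidt norm at most $\sqrt T$. Bounding the remaining terms by Cauchy–Schwarz gives
$$\mathbb E\Delta\le cT^{-1/4}.$$
The contribution of the $g_i^0$ to $\Xi$ is bounded in $L^4$ by the Burkholder–Davis–Gundy inequality. The remainder is $O(T^{-1/4})$ in $L^2$. Hence $\mathbb E\Xi^2\le c$, and $\Xi^2$ is uniformly integrable along any sequence with $T\to\infty$.

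*The likelihood ratio:* For $\theta'=\theta+z/\sqrt T\in\Theta$, put $\phi_z=\sqrt T(h_{\theta'}-h_\theta)$. Regularity and compactness give constants $c_1,c_2>0$ with
$$|\phi_z|_*\le c_1|z|,\qquad c_2|z|\le\|\phi_z\|_{H_2}\le c_1|z|.$$
By (6), the log-likelihood ratio $\ell(z)=\ln(L_T[\hat y_{\theta'}]/L_T[\hat y_\theta])$ is
$$\ell(z)=\frac1{\sqrt T}\int_0^T(\phi_z*dV)^{\mathsf T}d\nu-\frac1{2T}\|\phi_z*dV\|_T^2.$$
Expanding in the basis gives
$$\Big|\ell(z)+\tfrac12\|\phi_z\|_{H_2}^2\Big|\le c_1|z|\,\Xi+\tfrac12c_1^2|z|^2\Delta.\tag{14}$$
Define $X=\ln\int e^{\ell(z)}q(\theta+z/\sqrt T)\,dz$. Then $D_T=d\ln T-2\,\mathbb EX$ and $\mathbb Ee^X\le T^{d/2}$.

On the event $E=\{\Delta\le c_2^2/(2c_1^2)\}$, (14) gives
$$\ell(z)\le c_1|z|\,\Xi-\tfrac14c_2^2|z|^2,\tag{15}$$
and so $X\le c(1+\Xi^2)$. The complement has probability $\beta\le cT^{-1/4}$, and Jensen's inequality gives
$$\mathbb E[X^+\mathbf 1_{E^c}]\le\beta\ln\big(1+T^{d/2}/\beta\big).$$
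This is bounded and tends to zero uniformly, which proves (12).

For (13), take any sequence of triples $(T,\mu,\theta)$ as specified, with $T\to\infty$. Restricting the integral to $|z|\le1$ gives $X\ge-c(1+\Xi+\Delta)$ for large $T$. Together with the upper bounds, this makes $X$ uniformly integrable.

Define $\xi\in\mathbb R^d$ by $\xi_a=T^{-1/2}\int_0^T(\partial_ah_\theta*dV)^{\mathsf T}d\nu$. Then $|\xi|\le c\,\Xi$. The Itô isometry and $\mathbb E\Delta\to0$ give $\mathbb E\xi\xi^{\mathsf T}-\mathcal I(\theta)\to0$. By Taylor's theorem, $|\phi_z-\sum_az_a\partial_ah_\theta|_*\le c|z|^2/\sqrt T$. Hence
$$\ell(z)-z^{\mathsf T}\xi+\tfrac12z^{\mathsf T}\mathcal I(\theta)z\to0$$
in probability, uniformly for bounded $z$. The tails of the integral are controlled by (15). Evaluating the Gaussian integral gives
$$2X-\Big[2\ln q(\theta)+d\ln2\pi-\ln\det\mathcal I(\theta)+\xi^{\mathsf T}\mathcal I(\theta)^{-1}\xi\Big]\to0$$
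in probability. Uniform integrability allows us to take expectations, which proves (13).

*The lower bound:* Let $\mathcal V=\int_\Theta\sqrt{\det\mathcal I}$ and $q=\sqrt{\det\mathcal I}/\mathcal V$. We need only consider controllers with $\sup_\theta R_T\le\sqrt T$. For these, $\bar L$ is a probability density, and (7) gives
$$\int R_T\,q\,d\theta=\int D_T\,q\,d\theta+2\,\mathbb E_q\ln\frac{\bar L}{L_T[-u]}\ge\int D_T\,q\,d\theta.\tag{16}$$
Apply (13) on a compact subset of the interior whose $q$-measure is arbitrarily close to one, and apply (12) on the rest. The right side is then at least $d\ln(T/2\pi e)+2\ln\mathcal V-o(1)$.

*The upper bound:* By (5), the Itô isometry and Young's inequality, any kernel $\phi$ satisfies
$$\mathbb E_G\|\phi*dV\|_T^2\le2T\|\phi\|_T^2+2\Big(\int_0^T|\phi|\,dt\Big)^2R_T(\mu,G).\tag{17}$$
Choose a finite union of closed cubes $\Theta'$ that contains $\Theta$ in its interior and on which the family is regular. Its volume $\mathcal V'=\int_{\Theta'}\sqrt{\det\mathcal I}$ can be made arbitrarily close to $\mathcal V$. Use the controller (8) with $t_\theta=0$ and $q=\sqrt{\det\mathcal I}/\mathcal V'$ on $\Theta'$.

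In (10), let $S$ be the ball of radius $T^{-1/2}$ about $\theta\in\Theta$. The map $\theta\mapsto h_\theta$ is Lipschitz into $L^1$ and $L^2$, so for large $T$, (17) gives
$$R_T\le d\ln T+c+cR_T/T.\tag{18}$$
Since $R_T$ is finite, $R_T\le d\ln T+c'\le\sqrt T$ for large $T$, uniformly on $\Theta$. By (7) and (9), $R_T=D_T$ for this controller. Now (13), applied on $\Theta'$, gives $R_T=d\ln(T/2\pi e)+2\ln\mathcal V'+o(1)$ uniformly on $\Theta$. Letting $\mathcal V'\to\mathcal V$ completes the proof. ∎

The next theorem requires no prior information beyond the number of ports.

**Theorem 3.** *For each $n$ there is a controller $\mu^*$ such that every plant $G$ with $n$ ports, of any order $N$, satisfies*
$$R_T(\mu^*,G)\le Nn\ln T+c_G\qquad(T\ge1)$$
*for some finite $c_G$. Conversely, for every controller $\mu$ and every $N$,*
$$\limsup_{T\to\infty}\big[R_T(\mu,G)-Nn\ln T\big]>-\infty$$
*for Lebesgue almost every pair $(A,B)$ of order $N$ with $A=-A^{\mathsf T}$.*

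*Proof.* *Coordinates:* The manifold structure of lossless systems is known [22], and we verify the part we need. Let $\mathcal C=[B,AB,\dots,A^NB]$. The blocks of $\mathcal C^{\mathsf T}\mathcal C$ are Markov parameters of $G$, up to sign. A first-order variation with $\delta G=0$ therefore satisfies
$$\mathcal C^{\mathsf T}\delta\mathcal C+\delta\mathcal C^{\mathsf T}\mathcal C=0.$$
Since $\mathcal C$ has full row rank, $\delta\mathcal C=Z\mathcal C$ for a skew-symmetric $Z$. Comparing blocks gives $(\delta A,\delta B)=(ZA-AZ,ZB)$. These are exactly the variations produced by orthogonal changes of coordinates. By controllability they form a space of dimension $N(N-1)/2$.

Take an affine subspace through $(A,B)$ complementary to this space. It has dimension $Nn$, and the derivative of $h_G$ along it is injective. A small closed ball in it is therefore a regular family. Moreover, for orthogonal $O$ and $\theta$ in such a ball, $(O,\theta)\mapsto(OA_\theta O^{\mathsf T},OB_\theta)$ is a local diffeomorphism. Hence the interiors of countably many balls $\Theta_1,\Theta_2,\dots$ cover all plants of all orders, and null sets in the balls give null sets of pairs $(A,B)$.

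*The upper bound:* Let $\mu^*$ be (8), with mass $2^{-j}$ spread uniformly on $\Theta_j$ and with $t_\theta=j$ there. Let $G=G_\theta$ with $\theta$ in the interior of $\Theta_j$. For $\theta'\in\Theta_j$,
$$\mathbb E_G\|\hat y_G-f_{\theta'}\|_T^2\le\mathbb E_G\|\hat y_G\|_j^2+\mathbb E_G\|\hat y_G-\hat y_{\theta'}\|_T^2.$$
The first term is a finite constant. Thus (18) holds with $d=Nn$, which gives the bound for large $T$. Enlarging $c_G$ covers all $T\ge1$.

*The lower bound:* Suppose that $R_T-Nn\ln T\to-\infty$ on a set of positive measure in some $\Theta_j$. By Egorov's theorem, the convergence is uniform along integer $T$ on a subset $S$ of positive measure.

Let $q$ and $q_S$ be uniform on $\Theta_j$ and $S$, with mixture densities $\bar L$ and $\bar L_S$. Since $\bar L\ge q(S)\bar L_S$, the argument for (16) gives
$$\int R_T\,dq_S\ge\int D_T\,dq_S+2\ln q(S).$$
By (12), the right side is at least $Nn\ln T-c$ for large integer $T$. This is a contradiction. ∎

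## III. Implications for power system control

We now apply the results to the linearised, undamped swing equations with noisy frequency measurements. The conclusions concern this idealised model. The controllers are centralised, and no claim of computational efficiency is made when the set of candidates is large.

### A. Unknown contingencies

Consider a connected network with positive line weights and $n$ generator buses. Let $M$ be the diagonal matrix of inertias. Let $K_{\rm red}$ be the Laplacian after the other buses have been eliminated. The transfer function from power injections to frequencies is
$$G(s)=(Ms+K_{\rm red}/s)^{-1}.$$
By [1], this is a plant of order $2n-1$ with $\operatorname{tr}(CB)=\sum_k1/M_k$. Distinct pairs $(M,K_{\rm red})$ give distinct transfer functions, so Theorem 1 applies to any finite list of them.

For example, suppose that at most one of $b$ lines is out of service, and that the $b+1$ possible networks are connected and have distinct reduced Laplacians. The minimax total regret is then $2\ln(b+1)$. If instead the inertias are known and $n\ge2$ generators are joined by an unknown tree of unit lines, Cayley's formula gives the value $2(n-2)\ln n$.

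Corollary 1 shows which physical quantity sets this price. Let the sensor noise be $\sigma\,dw_y$, the running cost $|Cx|^2+\rho^2|u|^2$, and the terminal cost $\rho|x(T)|^2$. Take the initial covariance to be that of the stationary filter. The variables $Y/\sigma$, $\rho u/\sigma$ and $\sqrt\rho\,x/\sigma$ put the problem in the form of the corollary, with the cost multiplied by $\sigma^2$. Under its hypotheses, the minimax total regret is
$$2\sigma^2\ln m.$$
It depends on the quality of the sensors, but not on the inertias, the disturbance intensities or the weight on control effort.

### B. Unknown inertias and line weights

Suppose that every bus is a generator bus, that the topology is known and has $b$ lines with none in parallel, and that the inertias and line weights range over a compact box of positive values with nonempty interior. The map from these parameters to $G^{-1}=Ms+K_{\rm red}/s$ is linear and injective, so the family is regular. Theorem 2 gives the minimax regret $(n+b)\ln T+O(1)$.

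For a single machine the constant is explicit. With $\theta=1/M$ we have $h_\theta(t)=\theta e^{-\theta t}$ and $\mathcal I(\theta)=1/(4\theta)$. If $M\in[M_-,M_+]$, the minimax regret is
$$\ln\frac T{2\pi e}+2\ln\Big(\frac1{\sqrt{M_-}}-\frac1{\sqrt{M_+}}\Big)+o(1).$$
Low inertia thus enters the cost of learning logarithmically, whereas it enters the running cost in proportion to $1/M$.

### C. Unknown networks over a finite horizon

The constants in Theorems 2 and 3 depend on the family or on the plant. The following bound is explicit and assumes nothing about the spacing of the modes.

**Corollary 2.** *Let $b,\Lambda,T\ge1$. There is a controller, depending only on $n,b,\Lambda,T$, such that*
$$R_T\le70\,b\ln(2b\Lambda T)$$
*for every connected swing network with $n$ generator buses, at most $b$ lines, and all inertias and line weights in $[1/\Lambda,\Lambda]$.*

*Proof.* Put $\delta=1/(12b\Lambda^2T^2)$. Round every inertia and line weight down to the grid $\Lambda^{-1}e^{j\delta}$, $j=0,1,\dots$. A connected network has at most $b+1$ buses, so the number $m$ of rounded networks satisfies
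$$m\le(b+1)^{2b}\big(1+2\delta^{-1}\ln\Lambda\big)^{2b+1}\le(2b\Lambda T)^{17b}.$$
Use (8) with the uniform prior on these networks and $t_\theta=0$.

Write $K=K_{\rm red}$, and mark the rounded version of the true network with primes. The quadratic form of $K$ is the minimum of the Laplacian form over the internal angles. Hence $e^{-\delta}K\preceq K'\preceq K$ and $\|K\|\le2b\Lambda$. Since the square root is operator monotone,
$$\|K'^{1/2}-K^{1/2}\|\le\tfrac\delta2\sqrt{2b\Lambda}.$$
Similarly, $\|M'^{-1/2}-M^{-1/2}\|\le\tfrac\delta2\sqrt\Lambda$.

The kernel $h_G$ can be computed from the nonminimal realisation
$$A=\begin{bmatrix}0&-M^{-1/2}K^{1/2}\\K^{1/2}M^{-1/2}&0\end{bmatrix},\qquad B=\begin{bmatrix}M^{-1/2}\\0\end{bmatrix}.$$
For this realisation $\|F'-F\|\le3\delta\Lambda\sqrt b$. Both semigroups are contractions, so $\|e^{F't}-e^{Ft}\|\le t\|F'-F\|$. For $t\le T$ it follows that
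$$|h'(t)-h(t)|\le\sqrt n\big(\delta\Lambda+3\delta\Lambda^2\sqrt b\,T\big)\le6\delta b\Lambda^2T=\frac1{2T}.$$
Now (10) and (17) give $R_T\le2\ln m+\frac12+\frac12R_T$. Therefore $R_T\le4\ln m+1\le70\,b\ln(2b\Lambda T)$. ∎

The running cost with a known model is $2Tn/\mathrm{HM}$, where $\mathrm{HM}$ is the harmonic mean of the inertias [1]. Relative to this, the regret is at most
$$35\,\frac bn\cdot\frac{\mathrm{HM}}T\,\ln(2b\Lambda T).$$
For networks with a bounded number of lines per generator, a horizon of order $\mathrm{HM}$ times a logarithm is therefore enough to approach the limit of [1] without knowing the topology.

## IV. Conclusions

For a finite set of lossless plants, the dual control problem has an exact solution. The achievable total regrets are described by Kraft's inequality, the optimal Bayesian regret is twice the entropy of the prior, and probing is never worthwhile. For regular continuous families, the minimax regret is determined up to $o(1)$ by the number of parameters and an $H_2$ volume. A single controller attains the average cost $2\operatorname{tr}(CB)$ on every strictly proper lossless plant with a given number of ports.
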